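# Learning Arbitrary Markov Chains with Person-Level Pure Privacy in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ users holds one trajectory of an unknown Markov chain with $K$ transition parameters. We wish to learn the law of a trajectory to total-variation error $\alpha$ while protecting every user's entire trajectory. We give a polynomial-time $(\varepsilon,0)$-DP algorithm that uses

$$n=\widetilde O\left(\frac{K}{\alpha^2}+\frac{K}{\alpha\varepsilon}\right)$$

users, which is optimal up to logarithmic factors. The trajectory length enters only logarithmically, and nothing is assumed about mixing, stationarity, or the smallest probabilities. The algorithm also tolerates an $\Omega(\alpha/\log^3(1/\alpha))$ fraction of adversarial users. For independent symbols we recover, up to logarithms, the pure-DP theorem of Kamath, Majid, Moitra, Mouzakis, and Ullman.

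The obstacle for dependent data is that accurate chains do not form a convex set, so a convex score on their parameters is not enough. We instead release a few Fourier coefficients of each marginal of a sum-of-squares pseudodistribution, and decode them by phase estimation. The analysis combines a diagonal majorizer indexed by users with a forward–backward martingale inequality.

## 1 Introduction

In federated learning the unit that needs protection is a person, and a person contributes many data items. The basic statistical model gives each of $n$ users a batch of $m$ independent symbols from a distribution $\mu$ on $[k]$ [LSYKR20]. Kamath, Majid, Moitra, Mouzakis, and Ullman [KMMMU26] recently showed how to learn $\mu$ to total-variation error $\alpha$ in polynomial time, under pure person-level differential privacy, with the optimal number of users

$$n=\widetilde O\left(\frac{k}{\alpha^2m}+\frac{k}{\alpha\sqrt m\,\varepsilon}+\frac k\varepsilon\right).\tag{1}$$

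Their certificate compares the covariance of the batches with the multinomial covariance, so it depends on independence inside each batch.

The items of one person are seldom independent. A message is a sequence of words, and a commute is a sequence of places. The simplest model of such data is a Markov chain. The natural object to learn is the law of a whole sequence, since a private estimate of this law can be sampled to produce synthetic users.

The standard approaches are all costly.

- Private hypothesis selection [BKSW19] needs few users, but searches an exponentially large cover.
- The Laplace mechanism is fast, but adds noise of scale $m/\varepsilon$ to every transition count.
- Thinning a trajectory until its steps are nearly independent pays for the mixing time. That time is infinite as soon as different groups of users stay in different sets of states.

We show that none of these costs is necessary.

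### 1.1 Results

Fix a directed multigraph $\Gamma$ with $K$ edges, a source, and a sink. Cycles are allowed. A *Markov law* on $\Gamma$ is the law of a random walk from the source to the sink in which each vertex has its own distribution on outgoing edges. Each user holds one walk, and two datasets are adjacent if they differ in one user's walk. An *$\eta$-corruption* replaces at most $\eta n$ walks after inspecting all of them. We write $H^2(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$.

**Theorem 1.1 (Main Result, Private Estimation of Markov Laws).** *Let $\varepsilon\in(0,1]$ and $\beta\in(0,1/2)$. Let $P$ be a Markov law on $\Gamma$ whose walks have more than $m$ edges with probability at most $\beta/(10n)$. There are $(\varepsilon,0)$-DP algorithms, running in time $\mathrm{poly}(n,m,K)$, that take an $\eta$-corruption of $n$ independent walks from $P$ and output a Markov law $\widehat P$ on $\Gamma$. With probability at least $1-\beta$ they satisfy, respectively,*

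$$\text{(i)}\qquad H^2(\widehat P,P)\le O\left(\eta+\frac{K\log(nmK)+\log(1/\beta)}{\varepsilon n}\right),$$

$$\text{(ii)}\qquad \|\widehat P-P\|_{\rm TV}\le O\big(\gamma\log^3(e+1/\gamma)\big),$$

*where*

$$\gamma=\eta+\sqrt{\frac{K+\log(1/\beta)}n}+\frac{K\log(nmK)+\log(1/\beta)}{\varepsilon n}.$$

All constants are absolute. To our knowledge, no polynomial-time algorithm with this user complexity was known for general chains, even under approximate DP.

**Corollary 1.2 (Sequences of Fixed Length).** *Suppose each user holds a sequence in $[k]^m$. Its law can be learned to total-variation error $\alpha$ under $(\varepsilon,0)$-DP, in polynomial time and with probability $1-\beta$, from*

$$n=\widetilde O\left(\frac{K+\log(1/\beta)}{\alpha^2}+\frac{K+\log(1/\beta)}{\alpha\varepsilon}\right)$$

*users, in each of the following cases:*

1. *a time-homogeneous chain with any initial distribution, where $K=k^2$;*
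2. *a time-inhomogeneous chain, where $K=mk^2$;*
3. *a product distribution, where $K=mk$.*

*For i.i.d. symbols, their distribution can be learned with the number of users in (1).*

Here $\widetilde O$ hides logarithmic factors, including those in $m$. In the first case the output is a time-inhomogeneous chain. Appendix A shows that the bounds for both kinds of chain are optimal up to logarithmic factors. The running times are large polynomials, and we have not optimized the logarithms.

### 1.2 Techniques

**Why the pseudo-mean fails.** The efficient robustness-to-privacy reduction [HKMN23], as used in [KMMMU26], releases the pseudo-mean of the parameters. This works when an average of accurate parameters is accurate, which is false for Markov chains.

For example, let the chain choose one of $1/\eta$ disjoint paths uniformly and emit $m$ fair bits along it. Making all bits on one path equal to one changes the law by at most $\eta$. The average of these $1/\eta$ accurate chains biases every bit by $\eta/2$. When $m\gg1/\eta^2$, it is at distance nearly one from the truth.

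**Releasing phases.** In this example each parameter is correct in most of the chains being averaged, so a coordinatewise median would succeed. The median is not a linear function of a distribution. However, a heavy cluster of a random variable $\xi\in[0,1]$ can be located from the linear statistics $\mathbb E\exp(\mathrm i2^j\xi)$, using logarithmically many $j$. We release these statistics for the square root of every transition probability. Constant accuracy suffices, so the privacy cost is $O(K\log(nmK)/\varepsilon)$ discarded users.

**A majorizer indexed by users.** Our certificate says that no small group of users has transitions that differ much from those of the whole dataset. It is a diagonal majorizer for an $n\times n$ matrix of chi-square statistics. Its trace does not involve any mixing parameter.

**Controlling whole trajectories.** The certificate is informative only at vertices where the clean dataset and the program's repaired dataset share most of their visits. We need this at every vertex of a typical walk, and a union bound would lose a factor $m$. We therefore track the overlap between the two datasets along a walk. Up to a small drift, it is the difference of a forward and a backward martingale. Only the variances and drifts need sum-of-squares proofs. The maximal inequality is applied afterward, to real numbers.

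**From Hellinger distance to total variation.** Part (i) gives a chain $P_0$ near which the family of Markov laws is approximately linear. A second private step corrects $P_0$ within this linear family. It uses a mean-dependent covariance majorizer, as in [KMMMU26]. The trace of the majorizer is replaced by the expected maximum of its normalized entries along a walk.

### 1.3 Related Work

Person-level learning of discrete distributions was introduced in [LSYKR20]. The rate (1) was attained in exponential time in [GKKMMZ23] and in polynomial time in [KMMMU26]. We take the repaired-data formulation and the use of diagonal majorizers from the latter paper. Efficient private learners for binary product distributions appear in [KLSU19] and, under pure DP, in [Sin24].

Gupta, Guzmán, and Ullah [GGU26] study item- and user-level private learning of Markov chains, by way of infinity-norm estimation of product distributions. A worst-row loss cannot be controlled for all chains, because a row may almost never be observed. Our loss, on the law of the trajectory, can.

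Sum-of-squares scores for the exponential mechanism originate in [HKM22], and the general passage from robustness to privacy is due to [HKMN23, AUZ23]. Without privacy, robust algorithms are known for untrusted batches [QV18, JO20], for Bayesian networks under lower bounds on their probabilities [CDKS18], and for arbitrary binary products [ADKL25].

Several of our tools are classical:

- the forward–backward decomposition of Lyons and Zheng [LZ88];
- Rota's double use of Doob's inequality [Rot62];
- Kitaev's phase estimation [Kit95];
- likelihood averaging, as in [vdG00];
- the Hellinger chain rule [Jay09], of which we prove the version we need.

The use of minimax and Gaussian projections in Lemma 4.3 follows [DKP20].

**Paper roadmap.** Section 2 collects facts about Markov laws and convex scores. Sections 3 and 4 prove the two parts of Theorem 1.1. Section 5 proves Corollary 1.2.

## 2 Preliminaries

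### 2.1 Data Model and Notation

The letter $C$ denotes an absolute constant that may change between occurrences. Put $B=nmK$. We may assume $n\ge2$, $\varepsilon\ge1/n$, and $\log(1/\beta)\le n$, since otherwise the theorem is trivial. Input walks with more than $m$ edges are replaced by a fixed shortest walk.

The source $o$ has no incoming edge, the sink $\dagger$ has no outgoing edge, and every vertex lies on an $o$–$\dagger$ walk. An edge $e$ has tail $e^-$ and head $e^+$. For a vertex or edge $a$, let $N_a(x)$ be the number of times the walk $x$ uses $a$.

A *kernel* $\theta$ gives a distribution $\theta_u$ on the edges leaving each $u\ne\dagger$. It defines $P_\theta(x)=\prod_e\theta_e^{N_e(x)}$, a measure of mass at most one on finite $o$–$\dagger$ walks. This is a Markov law when its mass is one, as happens whenever all $\theta_e>0$.

For a Markov law, the length has an exponential tail, and we write $q_a=\mathbb EN_a$. Then

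$$P_\theta(x)=\prod_e(q_e/q_{e^-})^{N_e(x)}=\prod_e(q_e/q_{e^+})^{N_e(x)}.$$

Thus the walk read backward is also Markov, and it takes an edge $e$ entering $u$ with probability $q_e/q_u$.

A vector $g\in\mathbb R^K$ is *centered* if $\sum_{e^-=u}\theta_eg_e=0$ for all $u$. The map $\mathrm{cen}$ subtracts these averages from a vector. For centered $g$, the function $G=\sum_eg_eN_e$ is the final value of a martingale, so

$$\mathbb EG=0,\qquad \mathbb EG^2=\|g\|_q^2:=\sum_eq_eg_e^2 .$$

We always pair $g,g^\circ,g'$ with $G,G^\circ,G'$ in this way.

Let $X^*=(x_1^*,\dots,x_n^*)$ be the clean sample, and put $n_a=\sum_iN_a(x_i^*)$. Its empirical kernel is $\theta^*_e=n_e/n_{e^-}$, chosen arbitrarily at unvisited vertices. Then $P^*=P_{\theta^*}$ is a Markov law with expected counts $n_a/n$. Indeed, every visited vertex reaches the sink through visited edges, and $n_a/n$ solves the linear equations that determine the expected counts.

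### 2.2 Martingale Inequalities

We use two published inequalities for martingales that start at zero and have increments $d_j$.

- For real martingales, $\mathbb E|\sum_jd_j|\le C_{\rm D}\,\mathbb E(\sum_jd_j^2)^{1/2}$, with an absolute constant $C_{\rm D}\ge1$ [Dav70].
- For Hilbert-space-valued martingales and $p\ge2$, by [Pin94, Theorem 4.1],

$$\Big\|\sum_jd_j\Big\|_p\le Cp\,\big\|\max_j\|d_j\|\big\|_p+C\sqrt p\,\Big\|\Big(\sum_j\mathbb E_{j-1}\|d_j\|^2\Big)^{1/2}\Big\|_p.\tag{2}$$

The next two lemmas hold for every Markov law.

**Lemma 2.1 (Averages over Visits).** *For a function $f\ge0$ of the walk, put $\bar f_u=\mathbb E[fN_u]/q_u$. For $p>1$,*

$$\big\|\max_{u\in x}\bar f_u\big\|_p\le\Big(\frac p{p-1}\Big)^2\|f\|_p .$$

*Proof.* Split a walk at a visit to $u$ into a prefix $y$ and a suffix $z$. Its probability is $q_u\overleftarrow P(y)\overrightarrow P(z)$, where $\overleftarrow P$ and $\overrightarrow P$ are the laws of the backward and forward walks from $u$. Hence $\bar f_u=\sum_{y,z}\overleftarrow P(y)\overrightarrow P(z)f(yz)$.

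Let $f^\to$ be the maximal function of the Doob martingale of $f$ in the prefix filtration. The sum over $z$ is a value of this martingale. So, for any suffix $z'$ starting at $u$,

$$\bar f_u\le\sum_y\overleftarrow P(y)f^\to(yz')=\mathbb E[f^\to\mid\text{the walk ends with }z'].$$

Therefore $\max_{u\in x}\bar f_u$ is at most the maximal function of $f^\to$ in the suffix filtration. Apply Doob's inequality twice. ∎

**Lemma 2.2 (Forward–Backward Bound).** *Let $\omega$ be a real function on vertices and edges. Suppose that, for each choice of sign,*

$$\sum_eq_e(\omega_e-\omega_{e^\pm})^2\le\delta,\qquad \sum_u\Big|\sum_{e^\pm=u}q_e(\omega_e-\omega_u)\Big|\le\delta .$$

*Then $\Pr[\max_{u\in x}|\omega_u-\omega_o|>\tau]\le C\delta/\tau^2$ for $0<\tau\le1$.*

*Proof.* If the walk reaches $u$ by the edges $e_1,\dots,e_j$, then

$$\omega_u-\omega_o=\sum_{l\le j}(\omega_{e_l}-\omega_{e_l^-})-\sum_{l\le j}(\omega_{e_l}-\omega_{e_l^+}).$$

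The first sum is a martingale with second moment at most $\delta$, plus a drift whose total variation has expectation at most $\delta$. The second is a difference of two values of such a process for the reversed walk. Use Doob's inequality for the martingales and Markov's inequality for the drifts. ∎

### 2.3 Comparing Two Markov Laws

Since $\log(1+t)\ge t-t^2$ for $t\ge-1/2$, we have

$$\prod_j(1+t_j)\ge1+\sum_jt_j-\sum_jt_j^2\qquad\text{if all }t_j\ge-1/2.\tag{3}$$

**Lemma 2.3 (Local and Global Distance).** *Let $P_0,P$ be Markov laws with kernels $\theta^0,\theta$. Take expected counts and centering with respect to $P_0$. Put $h_u^2=H^2(\theta_u^0,\theta_u)$, and for a set $A$ of vertices define*

$$\delta(A)=P_0(x\text{ visits }A)+\sum_{u\notin A}q_uh_u^2 .$$

*(a) For every $A$, we have $H^2(P_0,P)\le14\delta(A)$. Moreover, some centered $g$ satisfies $\|g\|_q^2\le4\delta(A)$ and $\|P-(1+G)P_0\|_1\le28\delta(A)$.*

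*(b) Some set $A$ satisfies $\delta(A)\le66H^2(P_0,P)$.*

*Proof.* Expectations are under $P_0$. Let $Z=P/P_0$.

(a) Put $b_e=\sqrt{\theta_e/\theta^0_e}-1$ if $e^-\notin A$ and $\theta_e^0>0$, and $b_e=0$ otherwise. At $u\notin A$, this vector has mean $-h_u^2/2$ and second moment at most $h_u^2$.

Let $g=2\,\mathrm{cen}(b)$ and $Y=\sum_{u\notin A}N_uh_u^2$. Then $\|g\|_q^2\le4\mathbb EY$ and $\sum_eN_eb_e=(G-Y)/2$. We claim that

$$\sqrt Z\ge1+\frac G2-R,\qquad R=\frac Y2+5\sum_eN_eb_e^2+\frac{G^2}4+2\cdot\mathbb 1[x\text{ visits }A].$$

If $x$ avoids $A$ and all its edges have $b_e\ge-1/2$, this follows from (3). Otherwise the right side is nonpositive, because $1+G/2-G^2/4\le5/4$.

Now $\mathbb ER\le7\delta(A)$, so $H^2=2-2\mathbb E\sqrt Z\le14\delta(A)$. Also $Z\ge2\sqrt Z-1\ge1+G-2R$. Both $P$ and $(1+G)P_0$ have total mass one, so their $\ell_1$ distance is $2\mathbb E(1+G-Z)_+\le28\delta(A)$.

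(b) Let $f=|1-\sqrt Z|$ and $A=\{u:\bar f_u>1/2\}$. Since $\mathbb Ef^2\le H^2$, Lemma 2.1 gives $P_0(x\text{ visits }A)\le64H^2$.

Consider the kernel $\theta'_e=\sqrt{\theta_e\theta_e^0}/(1-h_{e^-}^2/2)$, chosen arbitrarily where the denominator vanishes. It satisfies

$$P_{\theta'}(x)\ge\sqrt{P_0(x)P(x)}\,\Big(1+\frac12\sum_uN_u(x)h_u^2\Big).$$

Summing over $x$ gives $\sum_uh_u^2\,\mathbb E[\sqrt ZN_u]\le H^2$. For $u\notin A$ we have $\mathbb E[\sqrt ZN_u]\ge q_u/2$. Hence $\sum_{u\notin A}q_uh_u^2\le2H^2$. ∎

### 2.4 Sum-of-Squares

Our variables range over finite sets of polynomial size. A *$d$-junta* is a function of at most $d$ variables, and a function has *degree* at most $d$ if it is a sum of $d$-juntas. A *pseudoexpectation* is a linear functional $\tilde{\mathbb E}$ on functions of degree at most $20$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le10$.

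A pseudoexpectation satisfies Cauchy–Schwarz, and its restriction to any ten variables is a probability distribution. The set of all pseudoexpectations is a bounded convex set of polynomial dimension with an efficient separation oracle. It contains a ball of inverse-polynomial radius around the uniform distribution. The ellipsoid method therefore minimizes efficiently computable Lipschitz convex functions over it, in time polynomial in the number of bits of accuracy.

### 2.5 Convex Scores and Privacy

**Fact 2.4 (Convex Exponential Mechanism, cf. [BST14, HKM22]).** *Let $\mathcal S(\nu,X)$ have sensitivity one in the dataset $X$, and be convex and $\Lambda$-Lipschitz in $\nu\in[-1,1]^d$. Suppose it can be evaluated in time polynomial in the input size and the number of bits of accuracy. Then there is an $(\varepsilon,0)$-DP algorithm, running in time polynomial also in $d,\Lambda,1/\varepsilon$, with the following guarantee. For any subcube $Q$ of side $s$, with probability $1-\beta$ its output satisfies*

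$$\mathcal S(\nu,X)\le\max_Q\mathcal S(\cdot,X)+O\left(\frac{d\log(2/s)+\log(2/\beta)}\varepsilon\right).$$

To obtain this form, sample with density proportional to $e^{-\varepsilon\mathcal S/4}$ and round to a grid fine enough to change the score by at most one. Every grid cell has probability at least $\exp(-\mathrm{poly}(d,\Lambda))$. A log-concave sampler with exponentially small total-variation error [LV06] is then correct on every cell to a factor $e^{\pm\varepsilon/4}$, which preserves pure privacy.

## 3 Private Estimation in Hellinger Distance

This section proves Theorem 1.1(i).

### 3.1 A Diagonal Majorizer for Clean Data

For $f\in\mathbb R^n$, let $\bar f_a=\sum_if_iN_a(x_i^*)/n_a$, with value zero if $n_a=0$. Define the positive semidefinite quadratic form

$$\mathcal E^*(f)=\sum_en_e(\bar f_e-\bar f_{e^-})^2 .$$

When $f$ is the indicator of a group of users, this compares the group's transitions with those of the whole sample.

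**Lemma 3.1 (Diagonal-Majorizer Feasibility).** *Let $\kappa=C(K\log B+\log(1/\beta))$. With probability at least $1-\beta/4$, all clean walks have at most $m$ edges, $H^2(P^*,P)\le\kappa/n$, and there are integers $\lambda_i^*\ge0$ with $\sum_i\lambda_i^*\le\kappa$ such that*

$$\mathcal E^*(f)\le\sum_i(39+\lambda_i^*)f_i^2\qquad\text{for all }f\in\mathbb R^n.\tag{4}$$

*Proof.* The length bound fails with probability at most $\beta/10$. Let $\theta$ be the kernel of $P$. For weights $\rho\in[1/2,3/2]^n$, let $n_a^\rho$ and $\theta^\rho$ be the weighted counts and weighted empirical kernel. Squared Hellinger distance is at most KL divergence, so

$$\mathcal D(\rho):=\sum_un_u^\rho H^2(\theta_u^\rho,\theta_u)\le\sum_i\rho_i\log\frac{P_{\theta^\rho}(x_i^*)}{P(x_i^*)} .$$

Round the entries of $\theta^\rho$ up to multiples of $1/B$ and renormalize. This gives one of at most $(B+1)^K$ kernels $\theta'$. On walks with at most $m$ edges, $P_{\theta^\rho}\le(1+K/B)^mP_{\theta'}\le e^{1/n}P_{\theta'}$.

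For each such kernel put $\ell_i=\log(P_{\theta'}(x_i^*)/P(x_i^*))$. Then $\mathbb E\prod_i\frac{1+e^{\ell_i}}2\le1$. By Markov's inequality and a union bound, with probability $1-\beta/10$ all these kernels satisfy

$$\sum_i\log\frac{1+e^{\ell_i}}2\le K\log(B+1)+\log(10/\beta).$$

For $\rho\in[0,2]$, maximizing over $\ell$ shows that

$$\rho\ell-2\log\frac{1+e^\ell}2\le\rho\log\rho+(2-\rho)\log(2-\rho)\le2(\rho-1)^2 .$$

Consequently $\mathcal D(\rho)\le2\|\rho-\mathbf 1\|_2^2+\kappa_0$ for all weights $\rho$, where $\kappa_0=O(K\log B+\log(1/\beta))$. Lemma 2.3(a) with $A=\emptyset$ gives $H^2(P^*,P)\le14\kappa_0/n$.

Now let $f\in[-1,1]^n$ and $\rho=\mathbf 1+f/2$. For an edge $e$ with tail $u$,

$$n_e(\bar\rho_e-\bar\rho_u)^2\le6n_e(\sqrt{\bar\rho_e}-\sqrt{\bar\rho_u})^2=6n_u^\rho\Big(\sqrt{\theta_e^\rho}-\sqrt{\theta_e^*}\Big)^2 .$$

The triangle inequality through $\theta$ gives $\mathcal E^*(\rho)\le12\mathcal D(\rho)+18\mathcal D(\mathbf 1)$. Hence

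$$\mathcal E^*(f)=4\mathcal E^*(\rho)\le24\|f\|_2^2+120\kappa_0\qquad(f\in[-1,1]^n).\tag{5}$$

Let $M$ be the matrix of $\mathcal E^*$. By semidefinite duality,

$$\min\Big\{\sum_i\lambda_i:\lambda\ge0,\ M\preceq38I+\mathrm{Diag}(\lambda)\Big\}=\max\{\langle M-38I,Z\rangle:Z\succeq0,\ Z_{ii}\le1\}.$$

For $M,Z\succeq0$, the positive semidefinite Grothendieck inequality [Nes98] provides a vector with entries $f_i=\pm\sqrt{Z_{ii}}$ and $\langle M,Z\rangle\le\frac\pi2f^{\top}Mf$. Since $12\pi<38$, (5) bounds the maximum by $60\pi\kappa_0$. Take $\lambda_i^*=\lfloor\lambda_i\rfloor$. ∎

### 3.2 Sum-of-Squares Based Private Algorithm

Let $X=(x_1,\dots,x_n)$ be the input. For each user $i$ and each vertex or edge $a$, the program has

- a selector $w_i\in\{0,1\}$ and a majorizer entry $\lambda_i\in\{0,\dots,n\}$;
- repaired counts $y_{i,a}\in\{0,\dots,m\}$ and totals $z_a\in\{0,\dots,nm\}$.

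We fix $y_{i,o}=y_{i,\dagger}=1$ and $z_o=z_\dagger=n$. The system $\mathcal A(X)$ consists of the equations

$$\begin{aligned}
&\textbf{data consistency:}&& w_i\,(y_{i,a}-N_a(x_i))=0,\\
&\textbf{flow conservation:}&& y_{i,u}=\sum_{e^-=u}y_{i,e}\ \ (u\ne\dagger),\qquad y_{i,u}=\sum_{e^+=u}y_{i,e}\ \ (u\ne o),\\
&\textbf{totals:}&& z_a=\sum_iy_{i,a},\qquad \mathbb 1[z_a=0]\,y_{i,a}=0 .
\end{aligned}$$

Let $\iota_a$ be the $1$-junta equal to $1/z_a$ when $z_a>0$ and to zero otherwise. The analogue of $\mathcal E^*$ for the repaired data is

$$\mathcal E(f)=\sum_ez_e\Big(\iota_e\sum_if_iy_{i,e}-\iota_{e^-}\sum_if_iy_{i,e^-}\Big)^2 .$$

We enforce the equations and the majorizer through the nonnegative convex penalty

$$\mathrm{viol}(\tilde{\mathbb E})=\sum_{(p=0)\in\mathcal A(X)}\tilde{\mathbb E}p^2+\max_f\ \tilde{\mathbb E}\Big[\mathcal E(f)-\sum_i(39+\lambda_i)f_i^2\Big].$$

The maximum is over $f_i=v_i+v_i'w_i$ with real vectors satisfying $\|v\|_2^2+\|v'\|_2^2\le2n$. It is an eigenvalue computation.

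For each edge put $\xi_e=\min\{1,\sqrt{z_e\iota_{e^-}}\}$, and let $J=\lceil\log_2B\rceil$. The *phase vector* $\phi\in[-1,1]^d$, with $d=2K(J+1)$, lists the real and imaginary parts of $\exp(\mathrm i2^j\xi_e)$ for all $e$ and $0\le j\le J$. We round them to multiples of $0.01$. Each coordinate of $\phi$ is a $2$-junta.

**Definition 3.2 (Score Function).** For a sufficiently large absolute constant $C_1$ and $\nu\in[-1,1]^d$, let

$$\mathcal S_1(\nu,X)=\min_{\tilde{\mathbb E}}\Big\{\tilde{\mathbb E}\sum_i(1-w_i+\lambda_i)+B^{C_1}\mathrm{viol}(\tilde{\mathbb E})+100n\big(\|\tilde{\mathbb E}\phi-\nu\|_\infty-0.01\big)_+\Big\}.$$

**Lemma 3.3 (Properties of the Score).** *The score $\mathcal S_1$ satisfies the hypotheses of Fact 2.4 with $\Lambda=100n$.*

*Proof.* The objective is jointly convex in $(\tilde{\mathbb E},\nu)$ and $100n$-Lipschitz in $\nu$. Section 2.4 gives computability.

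Suppose that user $i$ changes. Given $\tilde{\mathbb E}$, define the pseudoexpectation $p\mapsto\tilde{\mathbb E}[p|_{w_i=0}]$. The data-consistency terms of user $i$ now vanish. The other equations and $\tilde{\mathbb E}\phi$ are unchanged. The maximum over $f$ does not increase, since the substitution amounts to setting $v_i'=0$. The first term grows by at most one. ∎

> **Algorithm 1 (Private Hellinger Estimation).**
>
> 1. Draw $\nu$ using Fact 2.4 and $\mathcal S_1$. Read it as complex numbers $\nu_{e,j}$.
> 2. Say that $\xi$ *passes level $j$* for $e$ if $|\nu_{e,j}-\exp(\mathrm i2^j\xi)|$, computed to accuracy $0.01$, is at most $0.48$. On the grid of mesh $2^{-J}/100$ in $[0,1]$, choose $\hat\xi_e$ passing the longest initial run of levels $0,1,2,\dots$.
> 3. Output the kernel with $\hat\theta_e\propto(\hat\xi_e+1/B)^2$ at each vertex.

Its accuracy follows from our main technical lemma.

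**Lemma 3.4 (Main SoS Lemma).** *Suppose the event of Lemma 3.1 holds and $X$ is an $\eta$-corruption of $X^*$. Let $\tilde{\mathbb E}$ satisfy $\tilde{\mathbb E}\sum_i(1-w_i+\lambda_i)\le T$ and $\mathrm{viol}(\tilde{\mathbb E})\le nB^{-C_1}$. Assume that*

$$b:=40(\eta n+T)+\kappa\le n/20 .$$

*Then there are a set $A$ of vertices and radii $r_e\ge1/B$ such that*

$$P^*(x\text{ visits }A)\le\frac{Cb}n,\qquad\sum_{e^-\notin A}n_{e^-}r_e^2\le Cb,$$

*and every edge with $e^-\notin A$ satisfies $\tilde{\mathbb E}\,\mathbb 1\big[|\xi_e-\sqrt{\theta_e^*}|>r_e\big]\le1/16$.*

*Proof of Theorem 1.1(i).* Privacy and running time follow from Lemma 3.3.

Work on the event of Lemma 3.1, and assume $\kappa\le n$, since otherwise the claim is trivial. Set $w_i=\mathbb 1[x_i=x_i^*]$, $y_{i,a}=N_a(x_i^*)$, $z_a=n_a$, and $\lambda_i=\lambda_i^*$. This assignment has zero violation. Hence the score is at most $\eta n+\kappa$ on a subcube of side $0.01$. With probability $1-\beta/4$, the sampled point has score at most

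$$T=\eta n+\kappa+O\big((d+\log(1/\beta))/\varepsilon\big).$$

If $b>n/20$, the claim is again trivial. Otherwise apply Lemma 3.4 to the minimizing pseudoexpectation, which also satisfies $\|\tilde{\mathbb E}\phi-\nu\|_\infty\le0.02$.

Fix $e$ with $e^-\notin A$ and put $\xi^*=\sqrt{\theta_e^*}$. We claim that $|\hat\xi_e-\xi^*|\le9r_e$. This is clear if $r_e>1/4$. Otherwise let $j^*\le J$ be the largest integer with $2^{j^*}r_e\le1/4$. For $j\le j^*$,

$$|\nu_{e,j}-\exp(\mathrm i2^j\xi^*)|\le\tfrac14+\tfrac2{16}+0.03\sqrt2<0.43 .$$

So the grid point nearest $\xi^*$ passes all these levels, and therefore so does $\hat\xi_e$. It follows that $|\exp(\mathrm i2^j\hat\xi_e)-\exp(\mathrm i2^j\xi^*)|\le1$. In other words, $2^j(\hat\xi_e-\xi^*)$ is within $\pi/3$ of $2\pi\mathbb Z$. Starting from $|\hat\xi_e-\xi^*|\le1$, induction gives $2^j|\hat\xi_e-\xi^*|\le\pi/3$ for all $j\le j^*$. Since $2^{j^*}r_e>1/8$, the claim follows.

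Normalizing a vector at most doubles its distance from a unit vector. Thus $H^2(\hat\theta_u,\theta_u^*)\le400\sum_{e^-=u}r_e^2$ for $u\notin A$. Lemma 2.3(a) gives $H^2(P^*,P_{\hat\theta})\le Cb/n$. Combine this with $H^2(P^*,P)\le\kappa/n$. ∎

### 3.3 Proof of the Main SoS Lemma

We define the overlap between the clean and repaired data, show that it stays near one along most walks, and then compare transition probabilities where it does.

**Conventions.** Write $p\equiv p'$ if $p-p'$ is a combination of the equations of $\mathcal A(X)$. Below, every multiplier in such a combination is a sum of $B^{O(1)}$ juntas of degree at most $10$ and magnitude $B^{O(1)}$. By Cauchy–Schwarz, a congruence therefore changes $\tilde{\mathbb E}$ by at most $B^{O(1)}\sqrt{\mathrm{viol}}$.

We use $O(K)$ congruences, and we multiply them only by factors of size $O(B^2)$. For large $C_1$, their total error and the error in the majorizer inequality are smaller than any fixed power of $1/B$. We omit these errors. They are covered by the constants $C$ and by the gap between $1/20$, which we prove, and $1/16$.

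Write $p\preceq p'$ if $p'-p$ is congruent to a sum of nonnegative juntas times squares. A nonnegative junta is itself a square, and all the squared functions below have degree at most $10$. So $p\preceq p'$ gives $\tilde{\mathbb E}p\le\tilde{\mathbb E}p'$.

**The common part.** Let $\chi_i=w_i\mathbb 1[x_i=x_i^*]$ select the users who are both clean and kept. Define

$$c_a=\sum_i\chi_iN_a(x_i^*)\equiv\sum_i\chi_iy_{i,a},\qquad s_a=\frac{c_a}{n_a},\qquad t_a=1-\iota_a\sum_i(1-\chi_i)y_{i,a},$$

with $s_a=0$ if $n_a=0$. Thus $s_a$ and $t_a$ are the shares of the common visits in the clean and repaired data. We have

$$t_a\equiv\mathbb 1[z_a=0]+\iota_ac_a,\qquad z_at_a\equiv c_a=n_as_a.\tag{6}$$

Each of $c_a$, $n_a-c_a$, $z_a-c_a$, $t_a$, and $1-t_a$ is congruent to a sum of nonnegative juntas. Hence so are their products.

Apply the two majorizers to $f_i=1-\chi_i$. Since $\tilde{\mathbb E}\sum_if_i^2\le\eta n+T$, we obtain

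$$\tilde{\mathbb E}\sum_ez_e(t_e-t_{e^-})^2\le b,\qquad\tilde{\mathbb E}\sum_en_e(s_e-s_{e^-})^2\le b.\tag{7}$$

The first bound is the program's constraint. The second uses (4), which is an inequality between fixed quadratic forms and so is a sum of squares.

For either sign, flow conservation and (6) give

$$\sum_{e^\pm=u}z_e(t_e-t_u)^2\equiv\sum_{e^\pm=u}c_et_e-c_ut_u.\tag{8}$$

Here $u\ne\dagger$ for the minus sign and $u\ne o$ for the plus sign. Because $c_ot_o=c_\dagger t_\dagger$, summing (8) over $u$ gives the same result for both signs. The same calculation applies to $(n_e,s_e)$. Thus (7) also holds with $e^+$ in place of $e^-$.

**The overlap along a walk.** Define the real numbers $\omega_a=\tilde{\mathbb E}[s_at_a]$. By (8),

$$\sum_{e^\pm=u}n_e(\omega_e-\omega_u)=\tilde{\mathbb E}\sum_{e^\pm=u}z_e(t_e-t_u)^2\ge0 .$$

For each sign, these drifts sum to at most $b$.

Now let $u$ be either endpoint of an edge $e$ with $n_e>0$, and write

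$$s_et_e-s_ut_u=s_e(t_e-t_u)+t_u(s_e-s_u).$$

Both $z_en_e-c_e^2=(z_e-c_e)n_e+c_e(n_e-c_e)$ and $1-t_u^2=(1-t_u)(1+t_u)$ are congruent to sums of nonnegative juntas. Cauchy–Schwarz therefore gives

$$n_e(\omega_e-\omega_u)^2\le2\,\tilde{\mathbb E}\big[z_e(t_e-t_u)^2+n_e(s_e-s_u)^2\big].$$

Hence Lemma 2.2 applies to $P^*$ with $\delta=4b/n$.

At the source, $\omega_o=\tilde{\mathbb E}s_o^2\ge1-2(\eta+T/n)\ge1-1/400$. Let $A=\{u:\omega_u<1-1/200\}$, a set that contains all unvisited vertices. We conclude that $P^*(x\text{ visits }A)\le Cb/n$.

**Comparing transitions.** Fix an edge $e$ with tail $u\notin A$. Since $s_ut_u\preceq s_u$ and $s_ut_u\preceq t_u$,

$$\tilde{\mathbb E}(1-s_u)\le\tfrac1{200},\qquad\tilde{\mathbb E}(1-t_u)\le\tfrac1{200}.\tag{9}$$

Put

$$\delta_e=\tilde{\mathbb E}\big[z_e(t_e-t_u)^2+n_e(s_e-s_u)^2\big],\qquad r_e^2=\frac{160\,\delta_e}{n_u}+\frac1{B^2}.$$

By (7) and $n_u\le nm$, we have $\sum_{e^-\notin A}n_{e^-}r_e^2\le Cb$.

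Write $\theta_e'=z_e\iota_u$. The event $|\xi_e-\sqrt{\theta^*_e}|>r_e$ is covered by three events, with indicators

$$U_0=\mathbb 1[z_u=0],\qquad U_1=\mathbb 1[z_u>2n_u],$$

$$U_2=\mathbb 1\Big[0<z_u\le2n_u,\ \big|\sqrt{\theta_e'}-\sqrt{\theta_e^*}\big|>r_e\Big].$$

Since $U_0s_u\equiv0$, we have $U_0\preceq1-s_u$. Since $U_1t_u\preceq U_1\iota_un_u\preceq U_1/2$, we have $U_1\preceq2(1-t_u)$.

For the last event, (6) gives

$$U_2\,c_u(\theta_e'-\theta_e^*)\equiv U_2\big[z_e(t_u-t_e)-n_e(s_u-s_e)\big].$$

When $U_2=1$, we have $0<z_e+n_e\le2n_u(\theta_e'+\theta_e^*)$, and hence

$$\frac{(\theta_e'-\theta_e^*)^2}{z_e+n_e}\ge\frac{r_e^2}{2n_u}.$$

Square the congruence, multiply it by the junta $U_2/(z_e+n_e)$, and use $(p+p')^2\preceq2p^2+2p'^2$. The result is

$$\frac{r_e^2}{2n_u}\,\tilde{\mathbb E}[U_2c_u^2]\le2\delta_e,\qquad\text{so}\qquad\tilde{\mathbb E}[U_2s_u^2]\le\frac1{40}.$$

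Finally, $U_2\preceq U_2s_u^2+2(1-s_u)$. By (9),

$$\tilde{\mathbb E}[U_0+U_1+U_2]\le\frac5{200}+\frac1{40}=\frac1{20}.\qquad∎$$

## 4 Private Estimation in Total Variation

This section proves Theorem 1.1(ii). We may assume that $\gamma$ is below a small absolute constant.

Run Algorithm 1 with privacy parameter $\varepsilon/2$, and call its output $P_0$. Its kernel $\theta^0$ is now public, and all its entries are positive. Throughout the section, $\mathbb E$, $q$, centering, and $L^p$ norms refer to $P_0$. Put

$$\ell=\log(1/\gamma),\qquad L=\lceil C_2\ell^{3/2}\rceil,\qquad\sigma=\lceil C_{\rm D}\rceil L^2,$$

where $C_2$ is a sufficiently large constant.

### 4.1 A Majorizer Charged Along the Walk

Define the residual vector by $r_e(x)=N_e(x)-\theta_e^0N_{e^-}(x)$, and let $\tilde r=(1,r)$. For every $v$, the function $\langle v,r\rangle=\sum_e\mathrm{cen}(v)_eN_e$ is the final value of a martingale.

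For $\lambda\in\mathbb R^K_{\ge0}$, put $\Phi(\lambda)=\mathbb E\max_{e\in x}\lambda_e$. For a symmetric $(K+1)\times(K+1)$ matrix $\Delta$, let

$$\mathrm{maj}(\Delta)=\min\big\{\sigma^2\lambda_0+\Phi(\lambda):\ \lambda_0\ge0,\ \lambda\ge0,\ \Delta\preceq\mathrm{Diag}(\lambda_0,(q_e\lambda_e)_e)\big\}.$$

This program is strictly feasible, and $\Phi$ is convex and positively homogeneous. Lagrange duality therefore gives $\mathrm{maj}(\Delta)=\max_{V\in\mathcal V}\langle V,\Delta\rangle$, where

$$\mathcal V=\Big\{V\succeq0:\ V_{00}\le\sigma^2,\ \ \sum_eq_e\lambda_eV_{ee}\le\Phi(\lambda)\ \text{ for all }\lambda\ge0\Big\}.$$

Write $V\in\mathcal V$ as the Gram matrix of vectors $\mathbf v_0,(\mathbf v_e)_e$, and put $\mathbf F=\sum_er_e\mathbf v_e$. Then $\langle V,\tilde r\tilde r^\top\rangle=\|\mathbf v_0+\mathbf F\|^2$.

**Lemma 4.1 (Dual Tests Have Light Tails).** *Let $V\in\mathcal V$ and $Y=\|\mathbf F\|$. Then $\|Y\|_p\le Cp^{3/2}$ for $p\ge2$. For every centered $g$ with $\|g\|_q\le1$,*

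$$\mathbb E\big[(1+|G|)(1+Y^2)\,\mathbb 1[Y>L]\big]\le C\gamma.\tag{10}$$

*Proof.* Taking $\lambda$ to be the indicator of $e$ shows that $V_{ee}\le1$. So the martingale $\mathbf F$ has increments of norm at most $2$. Its predictable quadratic variation is at most $W=\sum_eN_{e^-}\theta_e^0V_{ee}$.

Let $f\ge0$ satisfy $\|f\|_{p/(p-1)}=1$. The definition of $\mathcal V$ and Lemma 2.1 give

$$\mathbb E[fW]=\sum_eq_eV_{ee}\bar f_{e^-}\le\mathbb E\max_{u\in x}\bar f_u\le p^2 .$$

Thus $\|W\|_p\le p^2$, and (2) gives the moment bound. Markov's inequality with $p=4\ell$ gives $P_0(Y>L)\le\gamma^4$. Hölder's inequality with exponents $2,4,4$ proves (10). ∎

For $w\in[0,1]^n$ and centered $g$, define the gap matrix and the score

$$\Delta(w,g)=\frac1n\sum_iw_i\tilde r(x_i)\tilde r(x_i)^\top-\mathbb E\big[(1+G)\tilde r\tilde r^\top\big],$$

$$\mathcal S_2(g,X)=n\|g\|_q^2+\min_w\Big\{\sum_i(1-w_i)+\frac n{\sigma^2}\,\mathrm{maj}(\Delta(w,g))\Big\}.$$

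To work on a cube, choose rationals $a_e\in[\sqrt{q_e},2\sqrt{q_e}]$ and put $g(\nu)=\mathrm{cen}((\nu_e/a_e)_e)$ for $\nu\in[-1,1]^K$. This linear map satisfies $\|g(\nu)\|_q\le\sqrt K\|\nu\|_\infty$. Its image contains every centered $g$ with $\|g\|_q\le1/2$.

**Lemma 4.2 (Properties of the Score).** *The function $\mathcal S_2(g(\nu),X)$ satisfies the hypotheses of Fact 2.4 with $\Lambda=O(nK)$.*

*Proof.* The matrix $\Delta$ is affine in $(w,g)$, which gives convexity. If user $i$ changes, set $w_i=0$. This costs at most one and only lowers $\Delta$ in the semidefinite order, so the sensitivity is one.

By Cauchy–Schwarz and Lemma 4.1, replacing $g$ by $g'$ changes $\mathrm{maj}$ by at most $C\sigma^2\|g-g'\|_q$. This gives the Lipschitz bound.

The entries of $\Delta$ involve moments of order at most three of the counts under $P_0$. After sorting $\lambda$, the value and a subgradient of $\Phi$ are determined by $K$ hitting probabilities. All these quantities solve linear systems of polynomial size and bit length. The ellipsoid method now evaluates the score. ∎

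> **Algorithm 2 (Private Total-Variation Estimation).**
>
> 1. Obtain $P_0$ from Algorithm 1 with privacy parameter $\varepsilon/2$.
> 2. Draw $g=g(\nu)$ using Fact 2.4 and $\mathcal S_2$, with privacy parameter $\varepsilon/2$.
> 3. Clip the entries of $g$ to $[-1/4,1/4]$ and center the result to obtain $g'$. Output the kernel $\hat\theta_e=\theta_e^0(1+g_e')$.

### 4.2 Feasibility and Soundness

Suppose the first step succeeds, so that $H^2(P_0,P)\le C\gamma$. By Lemma 2.3, some centered $g^\circ$ satisfies

$$\|g^\circ\|_q^2\le C\gamma,\qquad\|P-(1+G^\circ)P_0\|_1\le C\gamma.\tag{11}$$

Halfspaces in the space of edge counts have VC dimension at most $K+1$. So, with probability $1-\beta/4$, the clean sample estimates all their probabilities to within $C\gamma$. This event does not depend on $P_0$, and we assume it from now on.

Let $F$ be any linear function of the edge counts. Let $\varphi:\mathbb R\to\mathbb R$ be bounded and monotone on each of at most three intervals that partition $\mathbb R$. Integrating over the level sets of $\varphi$, and using $\eta\le\gamma$ and (11), gives

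$$\Big|\frac1n\sum_i\varphi(F(x_i))-\mathbb E\big[(1+G^\circ)\varphi(F)\big]\Big|\le C\gamma\|\varphi\|_\infty.\tag{12}$$

**Lemma 4.3 (Feasibility).** *We have $\mathcal S_2(g^\circ,X)\le C\gamma n$.*

*Proof.* By the minimax theorem, it suffices to find, for each $V\in\mathcal V$, weights with $\sum_i(1-w_i)\le C\gamma n$ and $\langle V,\Delta(w,g^\circ)\rangle\le C\gamma\sigma^2$. Put

$$Y=\|\mathbf F\|,\qquad R=2L\sqrt\ell,\qquad R'=3R\sqrt\ell\le6\sigma,$$

and choose $w_i=\mathbb 1[Y(x_i)\le R]$.

Apply (12) to the inner product of $\mathbf F$ with a standard Gaussian vector, and average over that vector. This shows that (12) remains valid with $\varphi(F)$ replaced by $\tilde\varphi(Y)$, where $\tilde\varphi(y)=\mathbb E_{\zeta\sim N(0,1)}\varphi(y\zeta)$.

First take $\varphi(t)=\mathbb 1[|t|>R]$. Then $\tilde\varphi(y)\le2\gamma^2$ for $y\le L$, while $\tilde\varphi(y)\ge0.3$ for $y>R$. By (10) and (12), at most $C\gamma n$ weights are zero.

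It remains to bound the contributions to $\langle V,\Delta(w,g^\circ)\rangle$ of the three terms in

$$\|\mathbf v_0+\mathbf F\|^2=\|\mathbf v_0\|^2+2\langle\mathbf v_0,\mathbf F\rangle+Y^2 .$$

- The constant term contributes at most zero.
- For the linear term, let $F=\langle\mathbf v_0,\mathbf F\rangle/\sigma$, so that $|F|\le Y$. Clipping $F$ to $[-R,R]$ does not change it on kept users. By (10), (12), and the bound on discarded users, this term contributes at most $C\sigma R\gamma$.
- For the quadratic term, take $\varphi(t)=\min\{t^2,R'^2\}$. We always have $0\le\tilde\varphi(y)\le y^2$. For $y\le R$, the Gaussian tail gives $y^2-\tilde\varphi(y)\le C\gamma R^2$. Hence, by (10) and (12),

$$\frac1n\sum_iw_iY(x_i)^2\le\frac1n\sum_i\tilde\varphi(Y(x_i))+C\gamma R^2\le\mathbb E[(1+G^\circ)Y^2]+C\gamma R'^2 .$$

Each contribution is at most $C\gamma\sigma^2$. ∎

**Lemma 4.4 (Soundness).** *If $\mathcal S_2(g,X)=O(\gamma n)$, then $\|g\|_q^2=O(\gamma)$ and $\mathbb E|G-G^\circ|=O(\gamma\ell^3)$.*

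*Proof.* Every term of the score is nonnegative, which gives the first claim. It also gives weights $w$ with $\sum_i(1-w_i)\le C\gamma n$ and $\mathrm{maj}(\Delta(w,g))\le C\gamma\sigma^2$.

Put $d=g^\circ-g$, $D=G^\circ-G$, and $S=(\sum_eN_ed_e^2)^{1/2}$. Define

$$v_e=\frac{\mathbb E[N_ed_e/S]}{q_e},\qquad F=\langle v,r\rangle,$$

with the convention $0/0=0$. Orthogonality of martingale increments gives

$$\mathbb E[DF]=\sum_eq_ed_ev_e=\mathbb ES .$$

By Cauchy–Schwarz, $q_ev_e^2\le\mathbb E[N_ed_e^2/S^2]$. Therefore $\sum_eq_e\lambda_ev_e^2\le\Phi(\lambda)$ for all $\lambda\ge0$, and so $(\sigma,v)(\sigma,v)^\top\in\mathcal V$. Testing the majorizer against this matrix gives

$$\frac1n\sum_iw_i(\sigma+F(x_i))^2\le\mathbb E\big[(1+G)(\sigma+F)^2\big]+C\gamma\sigma^2 .$$

Let $\varphi(t)=(\sigma+t)^2\,\mathbb 1[|t|\le L]$, which is at most $4\sigma^2$. By (12), the left side is at least $\mathbb E[(1+G^\circ)\varphi(F)]-C\gamma\sigma^2$. By (10), the right side is at most $\mathbb E[(1+G)\varphi(F)]+C\gamma\sigma^2$. Thus $\mathbb E[D\varphi(F)]\le C\gamma\sigma^2$.

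Expand

$$\varphi(F)=\sigma^2+2\sigma F+F^2\,\mathbb 1[|F|\le L]-(\sigma^2+2\sigma F)\,\mathbb 1[|F|>L].$$

Using $\mathbb ED=0$, then (10), and then Davis's inequality, we obtain

$$2\sigma\,\mathbb ES\le L^2\,\mathbb E|D|+C\gamma\sigma^2\le\sigma\,\mathbb ES+C\gamma\sigma^2 .$$

Hence $\mathbb E|D|\le C_{\rm D}\mathbb ES\le C\gamma\sigma=O(\gamma\ell^3)$. ∎

### 4.3 Proof of the Total-Variation Theorem

*Proof of Theorem 1.1(ii).* Algorithm 2 is $(\varepsilon,0)$-DP by composition, and it runs in polynomial time.

By Lemmas 4.2 and 4.3, the score is $O(\gamma n)$ on a subcube of side $1/(nK)$. By Fact 2.4, with probability $1-\beta/4$ the sampled $g$ also has score $O(\gamma n)$. So Lemma 4.4 applies.

The vector $g'$ is centered, and it satisfies $|g'_e|\le1/2$ and $\|g'\|_q\le\|g\|_q$. In particular $\widehat P=P_{\hat\theta}$ is a Markov law. Since $(|t|-1/4)_+\le t^2$,

$$\mathbb E|G-G'|\le\sum_eq_e|g_e-g_e'|\le2\|g\|_q^2 .$$

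By (3), we have $\widehat P/P_0\ge1+G'-\sum_eN_eg_e'^2$. Both $\widehat P/P_0$ and $1+G'$ have mean one, so

$$\|\widehat P-(1+G')P_0\|_1\le2\|g'\|_q^2 .$$

Adding these bounds to (11) and Lemma 4.4 gives $\|\widehat P-P\|_1=O(\gamma\ell^3)$. We used four events, each failing with probability at most $\beta/4$: the event of Lemma 3.1, the VC event, and the success of the two samplers. ∎

## 5 Sequences of Fixed Length

*Proof of Corollary 1.2.* Assume $\alpha\le1/2$ and $m\ge2$.

**Inhomogeneous chains and products.** A time-inhomogeneous chain is a Markov law on a layered graph with $O(mk^2)$ edges. A product distribution is a Markov law on a path with $k$ parallel edges at each of $m$ steps. Theorem 1.1 applies directly.

**Homogeneous chains.** A walk on a small graph cannot count to $m$, so we cut each sequence at random times. Let $L_0=\lceil C\log(m/\alpha)\rceil$. Starting from $t_1=1$, put

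$$h_j=\max\{1,\lfloor(m-t_j)/L_0\rfloor\},\qquad t_{j+1}=t_j+h_j,$$

until position $m$ is reached. This defines $W=O(L_0\log m)$ windows $[t_j,t_{j+1}]$.

For window $j$, draw for each user an independent geometric number $\tau\ge1$ with mean $h_j$. Keep that user's symbols in positions $t_j,\dots,t_j+\tau$. If the sequence continued indefinitely, the result would follow a Markov law on a graph with $k$ initial edges, $k^2$ continuing edges, and $k^2$ final edges.

A user runs past position $m$ with probability $(1-1/h_j)^{m-t_j}\le e^{-L_0}$. We give such users a fixed walk and count them as corrupted. With probability $1-\beta/(2W)$, there are $O(e^{-L_0}n+\log(W/\beta))$ of them.

Apply Theorem 1.1 to each window with privacy parameter $\varepsilon/W$, failure probability $\beta/(2W)$, accuracy $\alpha'=\alpha/(CW)$, and length bound $O(m\log(nW/\beta))$. Condition the output on $\tau\ge h_j$, and keep its first $h_j+1$ symbols. Under the true law, this event is independent of the symbols and has probability at least $1/e$. We thus obtain a time-inhomogeneous Markov chain $\widehat Q_j$ within $O(\alpha')$ of the true law $Q_j$ of the window.

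Generate the windows in order, conditioning each $\widehat Q_j$ on the symbol it shares with the preceding window. By the Markov property, the total error is at most $2\sum_j\|\widehat Q_j-Q_j\|_{\rm TV}\le\alpha$. The preprocessing treats users separately, so composition gives $(\varepsilon,0)$-DP.

**Independent symbols.** If $m\ge2L_0$, put $h=\lfloor m/(2L_0)\rfloor$. Keep a geometric number of each user's symbols, with mean $h$ and possibly zero. The graph has one internal vertex, with $k$ loops and one exit. Users who run out of symbols are handled as before. Conditioned on having at least $h$ symbols, the output assigns its first $h$ symbols a law of the form $\hat\mu^{\otimes h}$. If $m<2L_0$, take $h=1$ and use one symbol per user.

In either case, accuracy $\alpha'$ gives $\|\hat\mu^{\otimes h}-\mu^{\otimes h}\|_{\rm TV}=O(\alpha')$. This distance is $\Omega(\min\{1,\sqrt h\,\|\hat\mu-\mu\|_{\rm TV}\})$ [QV18]. Taking $\alpha'$ to be a small multiple of $\min\{1,\alpha\sqrt h\}$ gives (1). ∎

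## Appendix A. Pure DP Lower Bounds

Learning an arbitrary distribution on $D$ points to small total-variation error $\alpha$, with one sample per user, requires $\Omega(D/\alpha^2+D/(\alpha\varepsilon))$ users under $(\varepsilon,0)$-DP [ASZ21; KMMMU26, Appendix B]. We embed this problem in each family of chains.

For homogeneous chains, split the states into two halves. Start in the first half, move to the second, and stay there. This realizes every distribution on $\Theta(k^2)$ pairs.

For inhomogeneous chains with $k\ge6$, reserve an idle state and a terminal state, and split the remaining states into two halves. Wait in the idle state until a time $t$, visit a state in each half, and then move to the terminal state. This realizes every distribution on $\Theta(mk^2)$ triples.

In both cases the embedding preserves total variation and adjacency. So $\Omega(K/\alpha^2+K/(\alpha\varepsilon))$ users are necessary.
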